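# THE CQ ALGORITHM WITHOUT VISCOSITY: THE EXACT RATE THRESHOLD FOR STRONG CONVERGENCE AND THE SIMULATION OF NONEXPANSIVE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CQ algorithm for the split feasibility problem $x\in C$, $Ax\in Q$ in Hilbert spaces, with step sizes in a compact subinterval of $(0,2/\|A\|^2)$. A positive, nonincreasing and log-convex bound $\operatorname{dist}(Ax_n,Q)\le r_n$ guarantees strong convergence for all consistent problems if and only if $\sum r_n/\sqrt n<\infty$. When the series diverges, a single problem with a convex cone and a rank-one operator can reproduce, within the same bound, all orbits of any given infinite product of nonexpansive self-mappings of a subset of a Hilbert space. The reproduction is exact after a fixed nonlinear encoding in a larger space, and it occurs along a fixed sparse sequence of times. For the proximal point algorithm with parameters bounded away from $0$ and $\infty$, a positive nonincreasing bound $e_n$ on the objective gap guarantees strong convergence if and only if $\sum\sqrt{e_n/n}<\infty$.

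**Keywords.** CQ algorithm; Nonexpansive mapping; Proximal point algorithm; Split feasibility problem; Strong convergence.

## 1. Introduction

All Hilbert spaces below are real. Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex subsets of two Hilbert spaces, with nearest point projections $P_C$ and $P_Q$. Let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [7] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

We write $Sol(SFP)$ for its solution set and call the problem consistent if this set is nonempty.

The basic method for (1.1) is Byrne's CQ algorithm [6]:

$$x_0\in C,\qquad x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big),\qquad 0<\mu\le\mu_n\le\mu'<\frac{2}{\|A\|^2}. \tag{1.2}$$

We call such a sequence a *CQ sequence*, and $d_n=\operatorname{dist}(Ax_n,Q)$ its *residual*. For a consistent problem, every CQ sequence converges weakly to a solution; see [19].

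The convergence need not be strong. Genel and Lindenstrauss [9] found a counterexample for the Mann iteration, Baillon [1] for subgradient flows, and Güler [10] for the proximal point algorithm. In 2004, Hundal [11] gave one for alternating projections onto a hyperplane and a cone, which is a special case of (1.2); see also [3, 14]. Recently, Bauschke and Tung showed that strong convergence can also fail for Cesàro means of alternating projections [4] and for FISTA [5].

A standard remedy is Moudafi's viscosity method [15]. Lv and Fong [13] applied it to (1.1) combined with the common fixed point problem for nonexpansive mappings $T_1,T_2,\dots$. Under conditions on the parameters, they obtained a strong convergence theorem for

$$x_{n+1}=P_C\big(\alpha_ng(x_n)+\gamma_n(x_n-\mu_nA^*(I-P_Q)Ax_n)+\beta_nW_nx_n\big). \tag{1.3}$$

Here $g$ is a Meir–Keeler contraction, $W_n$ is the $W$-mapping built from $T_1,\dots,T_n$, and $\alpha_n+\beta_n+\gamma_n=1$. Taking $\alpha_n=0$ and $T_i=I$ gives the CQ algorithm. One motivation given in [13] is Güler's theorem that strong convergence of the proximal point algorithm yields a better rate for the function values, namely $o(1/n)$ for constant parameters. That rate is now known to hold without strong convergence [8]. The setting of [13] suggests two questions.

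**Question 1.** Which rates force strong convergence, so that no viscosity term is needed to obtain it?

**Question 2.** Are the orbits of the CQ algorithm simpler than those generated by an infinite family of general nonexpansive mappings?

Theorem 3.1 answers both. The threshold for a nonincreasing log-convex bound $d_n\le r_n$ is the convergence of $\sum r_n/\sqrt n$. For example, for $p\ge0$, the estimate

$$d_n=O\Big(\frac{1}{\sqrt n\,(\ln n)^{p}}\Big)$$

forces strong convergence exactly when $p>1$. As soon as the series diverges, CQ sequences obeying the bound can simulate every iteration $v\mapsto T_m\cdots T_1v$ with nonexpansive $T_m$. The simulation uses a larger space, a nonlinear encoding and a sparse sequence of times. None of these depends on the mappings: only the cone $C$ does.

For constant step sizes at most $1/\|A\|^2$, Corollary 3.2 removes all regularity assumptions on $\{r_n\}$. Theorem 3.4 answers Question 1 in Güler's setting, for parameters bounded away from $0$ and $\infty$. There, an objective gap $O(n^{-1}(\ln n)^{-q})$ forces strong convergence exactly when $q>2$.

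The sufficiency of these conditions is an elementary estimate of the length of the orbit. The closest work on this point is that of Siegel and Wojtowytsch [18]. They related the decay of the objective along a gradient flow to its length and identified the scale $1/(t\ln^2t)$. However, infinite length does not imply divergence, and their slowly decaying quadratic examples converge strongly. What is new here is divergence at every rate on the other side of the threshold, together with the simulation theorem. To our knowledge, neither is contained in the counterexamples cited above.

The proof borrows several ideas. The hyperplane and cone configuration is Hundal's. Our curve of translates of a sine arch plays the role of the Gaussian curve in [4, 5]. Storing a whole orbit in a function space is familiar from Rota's model for linear operators [16]. We also use Schoenberg's Gaussian embedding [17] and the sign-change argument of total positivity [12]. The last of these allows one convex set to guide all orbits at once.

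## 2. Preliminaries

We use standard facts about projections and proximal mappings from [2], in particular the following.

(a) For $z\in C$, one has $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

(b) The function $\frac12\operatorname{dist}(A\,\cdot\,,Q)^2$ has the $\|A\|^2$-Lipschitz gradient $A^*(I-P_Q)A$.

(c) If $f$ is proper, convex and lower semicontinuous and $\lambda>0$, then $z=\operatorname{prox}_{\lambda f}x$ if and only if $x-z\in\lambda\partial f(z)$.

A nonnegative sequence $\{r_n\}$ is *log-convex* if $r_{n+1}^2\le r_nr_{n+2}$ for all $n$. The first two lemmas are elementary, and we claim no novelty for them.

**Lemma 2.1.** *Let $\kappa>0$ and $s_n\ge0$, and suppose that $\|x_{n+1}-x_n\|^2\le\kappa^2(s_n^2-s_{n+1}^2)$ for $n\ge1$. Then*

$$\sum_{2^j\le n<2^{j+1}}\|x_{n+1}-x_n\|\le\kappa\,2^{j/2}s_{2^j}\quad(j\ge0),\qquad \sum_{n\ge1}\|x_{n+1}-x_n\|\le2\kappa\sum_{n\ge1}\frac{s_n}{\sqrt n}.$$

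*Proof.* The first estimate follows from the Cauchy–Schwarz inequality and telescoping. Since $\{s_n\}$ is nonincreasing, we have $2^{j/2}s_{2^j}\le2\sum_{2^{j-1}<n\le2^j}s_n/\sqrt n$. Summing over $j$ gives the second. □

**Lemma 2.2.** *Every CQ sequence satisfies*

$$\Big(\frac2{\mu'}-\|A\|^2\Big)\|x_{n+1}-x_n\|^2\le d_n^2-d_{n+1}^2. \tag{2.1}$$

*If $\mu_n\equiv\mu\le1/\|A\|^2$, then $\{d_n\}$ is log-convex.*

*Proof.* Since $x_n\in C$, property (a) gives

$$\langle A^*(I-P_Q)Ax_n,\,x_{n+1}-x_n\rangle\le-\|x_{n+1}-x_n\|^2/\mu_n.$$

Together with (b) and the descent lemma, this proves (2.1).

For the second claim, consider the linear isometry $Vx=(\sqrt\mu Ax,(I-\mu A^*A)^{1/2}x)$. Put $E=V(C)$ and $G=\sqrt\mu\,Q\times H_1$. Since $P_E=VP_CV^*$, we have $P_EP_GVx_n=Vx_{n+1}$. Set

$$y_{2n}=Vx_n,\qquad y_{2n+1}=P_Gy_{2n},\qquad w_k=y_k-y_{k+1}.$$

Then $\|w_{2n}\|=\sqrt\mu\,d_n$. By (a), $\langle w_{k+1},w_k+w_{k+1}\rangle\le0$ and $\langle w_k,w_{k+1}+w_{k+2}\rangle\ge0$. Hence

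$$\|w_{k+1}\|^2\le-\langle w_k,w_{k+1}\rangle\le\langle w_k,w_{k+2}\rangle\le\|w_k\|\,\|w_{k+2}\|.$$

It follows that

$$\|w_{k+2}\|^4\le\|w_{k+1}\|^2\|w_{k+3}\|^2\le\|w_k\|\,\|w_{k+2}\|^2\|w_{k+4}\|.$$

Taking $k=2n$ proves the claim. □

The next lemma will supply the durations of the stages in our construction.

**Lemma 2.3.** *Let $\{M_j\}_{j\ge j_0}$ be positive and nondecreasing, with $\sum2^{-j}\sqrt{M_j}=\infty$. For all $B>1$ and $\eta>0$, there are integers $j_0\le j_1<j_2<\cdots$ and real numbers $K_1,K_2,\dots$ such that*

$$B\le K_i\le M_{j_i},\qquad K_{i+1}\ge BK_i,\qquad\sum_{i\ge1}2^{-j_i}\sqrt{K_i}=\infty,\qquad\sum_{i\ge1}4^{-j_i}K_i\le\eta.$$

*Proof.* Replacing $M_j$ by $\min\{M_j,4^j\}$ preserves the hypotheses. We may therefore assume that $a_j:=2^{-j}\sqrt{M_j}\le1$. The divergence of the series implies $M_j\to\infty$.

Let $j_1=j_0$, and let $j_{i+1}$ be the first $j$ with $M_j\ge4BM_{j_i}$. Then $\sum_{j_i\le j<j_{i+1}}a_j\le4\sqrt B\,a_{j_i}$, so $\sum_i a_{j_i}=\infty$. Put

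$$S_i=1+a_{j_1}+\dots+a_{j_i},\qquad K_i=M_{j_i}/S_i^2.$$

Since $S_{i+1}\le2S_i$, we have $K_{i+1}\ge BK_i$. The Abel–Dini theorem gives

$$\sum\frac{a_{j_i}}{S_i}=\infty,\qquad\sum\frac{a_{j_i}^2}{S_i^2}\le\sum\frac{a_{j_i}}{S_i^2}<\infty.$$

Deleting finitely many initial indices gives $K_i\ge B$ and the bound $\eta$. □

Let $\varphi(t)=\sqrt2\sin\pi t$ on $[0,1]$, and let $\varphi=0$ elsewhere. Write $\varphi_\theta=\varphi(\cdot-\theta)$. In $L^2(\mathbb R)$, we have $\|\varphi\|=1$, $\|\varphi'\|=\pi$ and

$$\big\|(\varphi-\varphi_\delta)/\delta-\varphi'\big\|\to0\qquad(\delta\to0). \tag{2.2}$$

Moreover,

$$\varphi_{\theta+\delta}/\varphi_\theta\ \text{ is nondecreasing on }(\theta,\theta+1)\text{ for every }\delta>0. \tag{2.3}$$

Indeed, the quotient vanishes for $t\le\theta+\delta$. If $\delta<1$, it equals $\cos\pi\delta-\sin\pi\delta\,\cot\pi(t-\theta)$ on the rest of the interval.

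We now build a polygon in $L^2(\mathbb R_+)$ whose vertices are multiples of translates of $\varphi$. The numbers $c_i$ will be the residuals at its vertices, and the numbers $p_i$ the slopes of the residual along its edges.

**Lemma 2.4.** *There is an absolute constant $\eta_0\in(0,1/100]$ with the following property. Let $\{c_i\}_{i\ge0}$ and $\{p_i\}_{i\ge1}$ be positive, put $L_i=(c_{i-1}-c_i)/p_i$, and assume that*

$$c_i\le\tfrac23c_{i-1},\qquad p_{i+1}\le\tfrac16p_i,\qquad\sum L_i=\infty,\qquad\sum L_i^2\le\eta\le\eta_0. \tag{2.4}$$

*Then there are numbers $0=\theta_0<\theta_1<\cdots$ with $\theta_i\to\infty$ and $\theta_i-\theta_{i-1}<1$, and numbers $1=\rho_0>\rho_1>\cdots\ge\sqrt{1-5\eta}$, such that the functions*

$$b_i=\rho_i\varphi_{\theta_i},\qquad\ell_i=p_i(b_{i-1}-b_i)/L_i$$

*satisfy the following for every $i\ge1$.*

(i) $\|\ell_i\|=p_i$.

(ii) *There is $\xi_i\ge0$ such that $\int\ell_iwk\,dt\le k(\xi_i)\int\ell_iw\,dt$ for every nonnegative $w\in L^2(\mathbb R_+)$ and every bounded nondecreasing function $k$.*

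(iii) *$\langle\ell_i,b_j\rangle\le c_j$ for all $j\ge0$, with equality for $j=i-1$ and $j=i$.*

*Proof.* Define positive numbers $\rho_i$ by $\rho_0=1$ and

$$\rho_{i-1}^2-\rho_i^2=\frac{c_{i-1}^2-c_i^2}{p_i^2}=L_i^2\,\frac{c_{i-1}+c_i}{c_{i-1}-c_i}\le5L_i^2.$$

Then $\rho_i^2\ge1-5\eta$ and $0<\rho_{i-1}-\rho_i\le5L_i^2\le L_i/2$.

The function $\chi(\delta)=\|\varphi-\varphi_\delta\|$ is continuous, positive for $\delta>0$, and satisfies $\chi(0)=0$ and $\chi(1)=\sqrt2$. We can therefore choose $\delta_i\in(0,1)$ with

$$(\rho_{i-1}-\rho_i)^2+\rho_{i-1}\rho_i\,\chi(\delta_i)^2=L_i^2. \tag{2.5}$$

Put $\theta_i=\theta_{i-1}+\delta_i$. Equation (2.5) says that $\|b_{i-1}-b_i\|=L_i$, which is (i).

Next we fix $\eta_0$. As $\eta\to0$, (2.5) gives $\chi(\delta_i)/L_i\to1$ and hence $\delta_i\to0$, uniformly in $i$ and in the data. By (2.2), $L_i/\delta_i\to\pi$ uniformly. Consider the unit vectors

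$$\nu_i=\frac{b_{i-1}-b_i}{L_i}=\rho_i\,\frac{\varphi_{\theta_{i-1}}-\varphi_{\theta_i}}{L_i}+\frac{\rho_{i-1}-\rho_i}{L_i}\,\varphi_{\theta_{i-1}}.$$

The last term has norm at most $5L_i$. By (2.2), the distances of both $\nu_i$ and $\nu_{i+1}$ from $\varphi'(\cdot-\theta_i)/\pi$ tend to zero uniformly. We can thus choose $\eta_0$ so that, for all $i$,

$$\delta_i\ge L_i/4,\qquad\langle\nu_i,\nu_{i+1}\rangle\ge\tfrac12. \tag{2.6}$$

In particular, $\theta_i\to\infty$.

By (2.3), there is $\xi_i\ge0$ such that $\ell_i\ge0$ to the left of $\xi_i$ and $\ell_i\le0$ to its right. For nondecreasing $k$, this gives $\ell_i(t)(k(t)-k(\xi_i))\le0$ for every $t$. Multiplying by $w$ and integrating proves (ii).

The equalities in (iii) follow from

$$\langle\ell_i,b_{i-1}-b_i\rangle=p_iL_i=c_{i-1}-c_i,\qquad\langle\ell_i,b_{i-1}+b_i\rangle=\frac{p_i(\rho_{i-1}^2-\rho_i^2)}{L_i}=c_{i-1}+c_i.$$

For $j<i$, the monotonicity of $\{p_i\}$ gives

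$$\langle\ell_i,b_j\rangle\le c_i+p_i\sum_{l=j+1}^iL_l\le c_i+\sum_{l=j+1}^ip_lL_l=c_j.$$

For $j=i+1$, (2.4) and (2.6) give

$$\langle\ell_i,b_{i+1}\rangle=c_i-p_iL_{i+1}\langle\nu_i,\nu_{i+1}\rangle\le c_i-3(c_i-c_{i+1})\le0.$$

Finally, let $j>i+1$. Define $k=\varphi_{\theta_j}/\varphi_{\theta_{i+1}}$ on $(\theta_{i+1},\theta_i+1]$. Extend it by $0$ to the left and by $k(\theta_i+1)$ to the right. By (2.3), $k$ is nonnegative, bounded and nondecreasing. Since $\ell_i$ vanishes beyond $\theta_i+1$, we have $\ell_i\varphi_{\theta_j}=\ell_i\varphi_{\theta_{i+1}}k$. Hence (ii) yields

$$\langle\ell_i,\varphi_{\theta_j}\rangle\le k(\xi_i)\langle\ell_i,\varphi_{\theta_{i+1}}\rangle\le0.$$

This proves (iii). □

We parametrize the polygon by $h\in(0,c_0]$, setting

$$\Gamma(h)=b_i+\frac{h-c_i}{p_i^2}\,\ell_i\qquad(c_i\le h\le c_{i-1}). \tag{2.7}$$

Thus $\Gamma$ is piecewise affine and $\Gamma(c_i)=b_i$ for all $i\ge0$. In particular, each $\Gamma(h)$ is a nonnegative function.

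For a Hilbert space $H$, let

$$\mathcal F=\mathbb R\oplus H\oplus H^{\otimes2}\oplus\cdots,\qquad Z=L^2(\mathbb R_+;\mathcal F).$$

Both spaces are separable if $H$ is. The Gaussian embedding $\Phi:H\to\mathcal F$ is given by

$$\Phi(v)=e^{-\|v\|^2/2}\Big(1,\,v,\,\frac{v^{\otimes2}}{\sqrt{2!}},\,\frac{v^{\otimes3}}{\sqrt{3!}},\dots\Big),\qquad\langle\Phi(v),\Phi(w)\rangle=e^{-\|v-w\|^2/2}. \tag{2.8}$$

The point $v$ is recovered from any positive multiple of $\Phi(v)$ by dividing the second component by the first.

**Lemma 2.5.** *In the setting of Lemma 2.4, let $D\subset H$ be nonempty and let $T_1,T_2,\ldots:D\to D$ be nonexpansive. For $v\in D$, put*

$$u_v(t)=\Phi(T_m\cdots T_1v)\qquad(2m\le t<2m+2,\ m\ge0),$$

*where the empty product is the identity. Define*

$$\omega(z)=\sup\{\langle\ell_iu_v,z\rangle:i\ge1,\ v\in D\},\qquad z\in Z.$$

*Then $\omega$ is nonnegative, sublinear and Lipschitz continuous, and the following hold for every $v\in D$.*

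(i) *If $c_i\le h\le c_{i-1}$, then $\omega(\Gamma(h)u_v)=\langle\ell_iu_v,\Gamma(h)u_v\rangle=h$. In particular, $\ell_iu_v\in\partial\omega(\Gamma(h)u_v)$.*

(ii) *$\|\Gamma(h)u_v\|^2\ge1-5\eta$ for all $h\in(0,c_0]$, and $\Gamma(h)u_v\rightharpoonup0$ as $h\to0$.*

(iii) *Let $i_m$ be the least $i$ with $\theta_i\ge2m$, and put $\vartheta_m=\theta_{i_m}$ and $\sigma_m=\rho_{i_m}$. Then $\vartheta_m\in[2m,2m+1)$ and*

$$\Gamma(c_{i_m})u_v=\sigma_m\varphi_{\vartheta_m}\Phi(T_m\cdots T_1v).$$

*Proof.* Since $\|u_v(t)\|=1$, we have $\|\ell_iu_v\|=p_i$. These numbers decrease to $0$. Hence $0\le\omega(z)\le p_1\|z\|$, and $\omega$ is sublinear and Lipschitz continuous.

Let $c_i\le h\le c_{i-1}$. By Lemma 2.4(iii) and linear interpolation, $\langle\ell_l,\Gamma(h)\rangle\le h$ for every $l$, with equality for $l=i$. Fix $w\in D$ and put $k(t)=\langle u_w(t),u_v(t)\rangle$. By (2.8), $k$ takes values in $[0,1]$. It is nondecreasing because the mappings $T_m$ are nonexpansive. Lemma 2.4(ii) therefore gives

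$$\langle\ell_lu_w,\Gamma(h)u_v\rangle=\int\ell_l\,\Gamma(h)\,k\,dt\le k(\xi_l)\langle\ell_l,\Gamma(h)\rangle\le h.$$

Equality holds for $l=i$ and $w=v$. This proves (i).

Since $\langle\ell_i,b_i\rangle=c_i>0$, formula (2.7) gives $\|\Gamma(h)\|\ge\rho_i$. Also, $\Gamma(h)$ has norm at most $1$ and vanishes on $[0,\theta_{i-1}]$. This proves (ii).

Finally, the increments of $\{\theta_i\}$ are less than $1$, so $\vartheta_m<2m+1$. Thus $\varphi_{\vartheta_m}$ is supported in $[2m,2m+2)$, which proves (iii). □

## 3. Main results

**Theorem 3.1.** (a) *Every CQ sequence with $\sum_{n\ge1}d_n/\sqrt n<\infty$ has finite length and converges strongly to a point of $Sol(SFP)$.*

(b) *Let $\{r_n\}_{n\ge1}$ be positive, nonincreasing and log-convex, with $\sum r_n/\sqrt n=\infty$. Let $\varepsilon\in(0,1)$ and $\{\mu_n\}\subset[\mu,\mu']\subset(0,2)$. Given a Hilbert space $H$, put*

$$H_1=Z\oplus\mathbb R,\qquad H_2=\mathbb R,\qquad A(z,h)=h,\qquad Q=\{0\}.$$

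*Then there are integers $0=n_0<n_1<\cdots$, numbers $\vartheta_m\in[2m,2m+1)$ and $\sigma_m\in[1-\varepsilon,1]$ with $\vartheta_0=0$ and $\sigma_0=1$, and positive numbers $h_n$, with the following property.*

*For every nonempty $D\subset H$ and all nonexpansive mappings $T_1,T_2,\ldots:D\to D$, there is a closed convex cone $C\subset H_1$ such that, for every $v\in D$, the point $x_0=(\varphi\,\Phi(v),h_0)$ belongs to $C$ and its CQ sequence satisfies*

$$x_{n_m}=\big(\sigma_m\,\varphi_{\vartheta_m}\,\Phi(T_m\cdots T_1v),\ h_{n_m}\big)\qquad(m\ge0) \tag{3.1}$$

*and*

$$d_n=h_n\le r_n\quad(n\ge1),\qquad x_n\rightharpoonup0\in Sol(SFP),\qquad\inf_n\|x_n\|\ge1-\varepsilon. \tag{3.2}$$

*Proof.* (a) By (2.1) and Lemma 2.1, $\sum\|x_{n+1}-x_n\|<\infty$. Hence $\{x_n\}$ converges strongly to a point of $C$. The residual is nonincreasing, so the hypothesis forces $d_n\to0$. The limit therefore solves (1.1).

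(b) We first choose the durations. If $\inf_k r_k>0$, replace $r_n$ by $(\inf_kr_k)/\sqrt n$. Thus we may assume that $r_n\to0$.

Extend $r$ to $[1,\infty)$ by interpolating $\ln r_n$ linearly. The function $-\log_2r$ is concave, nondecreasing and unbounded. It is therefore strictly increasing and has a convex inverse. Choose $j_0\ge1$ with $2^{1-j_0}\le r_1$. For $j\ge j_0-1$, define $\tau_j$ by $r(\tau_j)=2^{-j}$. The numbers $M_j=\tau_j-\tau_{j-1}$, $j\ge j_0$, are positive and nondecreasing. Moreover,

$$\int_{\tau_{j-1}}^{\tau_j}\frac{r(t)}{\sqrt t}\,dt\le4\cdot2^{-j}\big(\sqrt{\tau_j}-\sqrt{\tau_{j-1}}\big)\le4\cdot2^{-j}\sqrt{M_j}.$$

By the integral test, $\sum2^{-j}\sqrt{M_j}=\infty$.

Apply Lemma 2.3 with $B=\max\{36,32/\mu\}$ and $\eta=\min\{\eta_0,\varepsilon/5\}$, and put

$$p_i=\frac{2}{\sqrt{\mu K_i}}.$$

Then $p_i^2\le1/8$ and $p_{i+1}\le p_i/6$.

Next we define the residuals. Set $h_0=2^{-j_1}$. If $h_n$ lies in $I_i:=(2^{-j_{i+1}},2^{-j_i}]$, set

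$$h_{n+1}=\Big(1-\frac{\mu_np_i^2}{1+p_i^2}\Big)h_n. \tag{3.3}$$

The factor in (3.3) lies between $3/4$ and $1-2/K_i$. Hence $\{h_n\}$ decreases, visits every $I_i$, and leaves each of them after finitely many steps. In particular, $h_n\to0$.

We show that $h_n\le r_n$. Let $j_i\le j<j_{i+1}$. Since $(1-2/K_i)^{\lfloor K_i\rfloor}\le e^{-1}<1/2$, the interval $(2^{-j-1},2^{-j}]$ contains at most $K_i\le M_j$ terms of $\{h_n\}$. Consequently, if $n\ge1$ and $h_n$ lies in this interval, then

$$n+1\le M_{j_1}+M_{j_1+1}+\dots+M_j\le\tau_j.$$

It follows that $r_n\ge2^{-j}\ge h_n$.

For $i\ge0$, let $n(i)$ be the first $n$ with $h_n\in I_{i+1}$, and put $c_i=h_{n(i)}$. Then $\frac34\,2^{-j_i}<c_{i-1}\le2^{-j_i}$ for $i\ge1$. Hence $c_i\le\frac23c_{i-1}$, and

$$\frac{\sqrt\mu}{8}\,2^{-j_i}\sqrt{K_i}\le L_i=\frac{c_{i-1}-c_i}{p_i}\le\frac{\sqrt\mu}{2}\,2^{-j_i}\sqrt{K_i}.$$

Thus (2.4) holds, and Lemma 2.4 applies. Define $i_m$, $\vartheta_m$ and $\sigma_m$ as in Lemma 2.5(iii), and put $n_m=n(i_m)$. None of these choices involves $D$ or the mappings.

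Now let $D$ and $T_1,T_2,\dots$ be given, and let $\omega$ be the function from Lemma 2.5. Its epigraph

$$C=\{(z,h)\in Z\oplus\mathbb R:\omega(z)\le h\}$$

is a closed convex cone, so $0\in Sol(SFP)$. Fix $v\in D$. We claim that

$$x_n=(\Gamma(h_n)u_v,\ h_n)$$

is the CQ sequence starting at $(\varphi\,\Phi(v),h_0)$.

The initial point is correct, and $x_n\in C$ by Lemma 2.5(i). Let $n(i-1)\le n<n(i)$, so that $h_n,h_{n+1}\in[c_i,c_{i-1}]$. Put $s=\mu_nh_n/(1+p_i^2)>0$. By (3.3), $h_n-h_{n+1}=sp_i^2$. Using (2.7), we obtain

$$x_n-\mu_nA^*(I-P_Q)Ax_n-x_{n+1}=\big(s\,\ell_iu_v,\ sp_i^2-\mu_nh_n\big)=s\,(\ell_iu_v,-1).$$

For every $(z,h)\in C$,

$$\langle(\ell_iu_v,-1),(z,h)\rangle\le\omega(z)-h\le0.$$

At $(z,h)=x_{n+1}$, the left side is zero by Lemma 2.5(i). The characterization of projections therefore gives

$$x_{n+1}=P_C\big(x_n-\mu_nA^*(I-P_Q)Ax_n\big),$$

which proves the claim.

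Clearly $d_n=h_n$. Parts (iii) and (ii) of Lemma 2.5 give (3.1) and the remaining assertions of (3.2). □

The first consequence is a criterion for arbitrary bounds. For a positive sequence $\{r_n\}_{n\ge1}$, let $\{\hat r_n\}$ be the pointwise supremum of all nonnegative, nonincreasing and log-convex sequences below it. This supremum has the same three properties.

**Corollary 3.2.** *Let $A\ne0$ have an infinite dimensional kernel, let $\mu_n\equiv\mu\in(0,1/\|A\|^2]$, and let $\{r_n\}_{n\ge1}$ be any positive sequence. The following are equivalent.*

(i) *For all $C$ and $Q$ for which (1.1) is consistent, every CQ sequence with $d_n\le r_n$ for $n\ge1$ converges strongly.*

(ii) $\sum\hat r_n/\sqrt n<\infty$.

*Proof.* If $d_n\le r_n$ for all $n\ge1$, then $d_n\le\hat r_n$ by Lemma 2.2. Hence (ii) implies (i), by Theorem 3.1(a).

Suppose that (ii) fails. Then all $\hat r_n$ are positive. Identify $L^2(\mathbb R_+)$ with a closed subspace $Z$ of $\ker A$. Choose a unit vector $e\perp\ker A$, and put $E=Z\oplus\mathbb Re$. For a closed convex set $C\subset E$, we have $P_C=P_CP_E$. Also,

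$$P_EA^*A(z+he)=\|Ae\|^2he.$$

With $Q=\{0\}$, iteration (1.2) is therefore the iteration of Theorem 3.1(b) with step size $\mu\|Ae\|^2$, and its residual is multiplied by $\|Ae\|$. Apply that theorem with $H=D=\{0\}$ and the bound $\hat r_n/\|Ae\|$. It produces a CQ sequence that violates (i). □

On bounded sets, the nonlinear encoding can be replaced by affine isometries. The cost is an arbitrarily small error, uniform over all times.

**Corollary 3.3.** *Let $D$ be a nonempty bounded subset of a Hilbert space $H$. A mapping $T:D\to D$ is nonexpansive if and only if, for every $\delta>0$, there are a Hilbert space $H_1$, a closed convex cone $C$ and a closed hyperplane $Y$ in $H_1$, affine isometric embeddings $\iota_m:H\to H_1$, and integers $0=n_0<n_1<\cdots$ such that*

$$\big\|(P_CP_Y)^{n_m}\iota_0v-\iota_mT^mv\big\|\le\delta\qquad(v\in D,\ m\ge0).$$

*For nonexpansive $T$, all these objects except $C$ can be chosen independently of $T$.*

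*Proof.* The case $m=1$ of the estimate gives $\|Tv-Tw\|\le\|v-w\|+2\delta$. Since $\delta$ is arbitrary, $T$ is nonexpansive.

Conversely, let $T$ be nonexpansive, and put $\beta=\sup_{v\in D}\|v\|$. For $R>0$, let $\Psi(v)=R\Phi(v/R)$. Using $e^{-t}\ge1-t$, we find

$$\|\Psi(v)-(R,v,0,\dots)\|^2=2R^2+\|v\|^2-2e^{-\|v\|^2/(2R^2)}(R^2+\|v\|^2)\le\frac{\|v\|^4}{R^2}.$$

Apply Theorem 3.1(b) with $\mu_n=1$ and $r_n=n^{-1/2}$, taking every $T_m$ to be $v\mapsto T(Rv)/R$ on $D/R$. The CQ operator is $P_CP_Y$ with $Y=\ker A$. It is positively homogeneous, so

$$(P_CP_Y)^{n_m}\big(\varphi\,\Psi(v),Rh_0\big)=\big(\sigma_m\varphi_{\vartheta_m}\Psi(T^mv),Rh_{n_m}\big).$$

Define

$$\iota_mv=\big(\varphi_{\vartheta_m}\cdot(\sigma_mR,v,0,\dots),\ Rh_{n_m}\big).$$

Since $P_CP_Y$ is nonexpansive, the error in the statement is at most $2\beta^2/R+\varepsilon\beta$. It remains to take $R$ large and $\varepsilon$ small. □

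The same lemmas give the threshold for the proximal point algorithm. No log-convexity is needed here.

**Theorem 3.4.** *Let $\{\lambda_n\}\subset[\lambda,\lambda']\subset(0,\infty)$, and let $\{e_n\}_{n\ge1}$ be positive and nonincreasing. The following are equivalent.*

(i) *For every proper, convex and lower semicontinuous function $f$ on a Hilbert space that attains its minimum, every sequence $x_{n+1}=\operatorname{prox}_{\lambda_nf}x_n$ with $f(x_n)-\min f\le e_n$ for $n\ge1$ converges strongly.*

(ii) $\sum\sqrt{e_n/n}<\infty$.

*If (ii) fails, then (i) fails for a Lipschitz continuous sublinear function on $L^2(\mathbb R_+)$.*

*Proof.* The definition of the proximal mapping gives

$$\|x_{n+1}-x_n\|^2\le2\lambda'\big(f(x_n)-f(x_{n+1})\big)\qquad(n\ge1).$$

Lemma 2.1, with $s_n^2=f(x_n)-\min f$, shows that (ii) implies (i).

Suppose that (ii) fails. If $\inf_k e_k>0$, replace $e_n$ by $(\inf_ke_k)/n$. Thus we may assume that $e_n\to0$. Let $N_j$ be the number of indices $n$ with $e_n\ge4^{-j}$, and choose $j_0\ge1$ with $N_{j_0}\ge1$. Since

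$$\sum_{N_{j-1}<n\le N_j}\sqrt{e_n/n}\le4\cdot2^{-j}\sqrt{N_j},$$

Lemma 2.3 applies to $M_j=N_j/2$. Use it with $B=24\lambda'/\lambda$ and $\eta=\eta_0/\lambda'$. Put $n(0)=0$ and, for $i\ge1$,

$$n(i)=\sum_{l=1}^i\lfloor K_l\rfloor,\qquad\Lambda_i=\sum_{n(i-1)\le n<n(i)}\lambda_n,\qquad c_{i-1}=4^{-j_i},\qquad p_i=\sqrt{\frac{c_{i-1}-c_i}{\Lambda_i}}.$$

Then $n(i)\le2K_i\le N_{j_i}$ and $\lambda K_i/2\le\Lambda_i\le\lambda'K_i$. Since $c_i\le c_{i-1}/4$, we have

$$\frac{p_{i+1}^2}{p_i^2}\le\frac13\cdot\frac{2\lambda'}{\lambda B}=\frac1{36},\qquad\frac{3\lambda}{8}\,4^{-j_i}K_i\le L_i^2=(c_{i-1}-c_i)\Lambda_i\le\lambda'\,4^{-j_i}K_i.$$

Thus (2.4) holds with the bound $\eta_0$.

Take $f=\omega$ from Lemma 2.5 with $H=D=\{0\}$. Then $Z=L^2(\mathbb R_+)$, $u_0\equiv1$ and $\min f=f(0)=0$. Set $h_0=c_0$ and

$$h_{n+1}=h_n-\lambda_np_i^2\qquad\big(n(i-1)\le n<n(i)\big),$$

so that $h_{n(i)}=c_i$. Let $x_n=\Gamma(h_n)$. For $n$ in the same range, (2.7) and Lemma 2.5(i) give

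$$x_n-x_{n+1}=\lambda_n\ell_i\in\lambda_n\partial f(x_{n+1}).$$

Hence $x_{n+1}=\operatorname{prox}_{\lambda_nf}x_n$. If also $n\ge1$, then $f(x_n)=h_n\le4^{-j_i}\le e_n$, because $n\le N_{j_i}$. By Lemma 2.5(ii), $\{x_n\}$ converges weakly to $0$ but not strongly. □

**Remark 3.5.** For $\lambda_n\equiv1$, one has $\operatorname{prox}_\omega=I-\nabla F$, where $F$ is the Moreau envelope of $\omega$ and $0\le F\le\omega$. The condition in Theorem 3.4(ii) is therefore also necessary for the gradient method with unit step on convex functions with a $1$-Lipschitz gradient. It is sufficient by the descent lemma and Lemma 2.1.

**Remark 3.6.** Each step of (1.3) is a nonexpansive self-mapping of its constraint set. Thus Theorem 3.1(b) simulates the viscosity method of Lv and Fong, with its whole family of mappings, by one CQ iteration without viscosity.

This is a statement about the structure of orbits and does not give an efficient reduction, because any simulation of the form (3.1) is slow. Indeed, $0\in C$ gives

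$$\|x_{n+1}\|^2\le\|x_n\|^2-\mu_n(2-\mu_n)h_n^2.$$

Hence $\sum h_n^2<\infty$, and so $\sum2^jh_{2^j}^2<\infty$. By Lemma 2.1 and the Cauchy–Schwarz inequality, the length of the orbit up to time $n$ is $O(\sqrt{\ln n})$. Consecutive points in (3.1) are at least $\sqrt2(1-\varepsilon)$ apart. Therefore $n_m\ge e^{cm^2}$ for some $c>0$ and all large $m$.
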